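# Optimal Pairing of Items in Contextual Generalized Thurstone Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contextual preference model can be learned from a perfect matching, in which each item has a single opponent. We ask how much a matching must lose against the complete graph when the context vectors are arbitrary and the matching may depend on them. We prove that every set of contexts has a perfect matching that retains a fraction $1-\sqrt{\delta(2-\delta)}$ of the complete graph's information per comparison, in all directions of the parameter space at once. Here $\delta<1$ is essentially the number of parameters per compared pair. The same formula holds when each item may have $d$ opponents. It also holds when items can be compared only within groups, such as the responses to one prompt, with $\delta$ measured through the leverages of the groups. The formula is optimal as the groups grow, because Gaussian contexts admit no better graph. In the non-contextual limit it becomes the Ramanujan bound. We also determine exactly when some pairing identifies the model, and give a deterministic polynomial-time construction for a single group.

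## 1 Introduction

A linear contextual generalized Thurstone (CGT) model attaches a known vector $\boldsymbol x_i\in\mathbb R^p$ to each of $n$ items. Item $j$ beats item $i$ with probability $F(\boldsymbol\theta^{\mathsf T}\boldsymbol x_{ij})$, where $\boldsymbol x_{ij}=\boldsymbol x_j-\boldsymbol x_i$. Lee, Makur, Singh and Xu [1] bound the estimation error in this model through the *feature matrix* of the comparison graph $\mathcal G=([n],\mathcal E)$,

$$H=\sum_{(i,j)\in\mathcal E}\boldsymbol x_{ij}\boldsymbol x_{ij}^{\mathsf T}.$$

They single out two extreme graphs: the complete graph, and the perfect matching that arises in learning from human feedback. Their Lemmas 11 and 12 show that both graphs give $H$ eigenvalues of order $|\mathcal E|$. Those lemmas require i.i.d. contexts, and their lower bounds are positive only when $n\gtrsim p^2\log p$.

Real embeddings are dependent, high-dimensional and often contain rare features. On the other hand, they are known before any label is collected, so the matching can be chosen. This suggests a question: **does every set of contexts have a perfect matching that is nearly as informative, per comparison, as the complete graph?** Averaging over matchings gives a good matching for each fixed direction. The difficulty is to find one matching that serves all directions, and a random matching can fail completely.

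We show that the answer is yes, and that **the optimal worst-case efficiency is asymptotically**

$$\psi(\delta)\triangleq1-\sqrt{\delta(2-\delta)},\qquad \delta\approx p/|\mathcal E|. \tag{1}$$

**1.1 Contributions.** Section 3 treats a single group of items. Theorem 1 attains (1) for arbitrary contexts and any degree $d$, in polynomial time. Proposition 2 shows that a matching chosen without seeing the contexts can lose identifiability once $p\gg\sqrt n$.

Section 4 allows comparisons only within prescribed groups. Our main result, Theorem 3, attains (1) with no dependence on the number of groups and no logarithmic factor in the dimension. Proposition 4 gives an exact rank criterion for identifiability, and Corollary 5 bounds the prediction error over all admissible pairs, observed or not. Theorem 6 proves that (1) cannot be improved when the groups are large.

We do not determine the best constant for groups of bounded size, and for many groups our proof gives no efficient algorithm.

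**1.2 Related literature.** The effect of the graph on estimation is studied in [2] without contexts and in [1], [3] with contexts. Han, Goyal and Ma [4] study sampling distributions over pairs. Zhang [5] finds interpolation thresholds for a given graph with Gaussian contexts.

In experimental design with a budget on the total number of measurements, Lau, Wang and Zhou [6] round any fractional design with spectral efficiency about $(1-\sqrt\delta)^2$. Applied to the complete graph, this gives less than $\psi(\delta)$ and does not limit how often an item is used.

The closest work is by Marcus, Spielman and Srivastava [7]. They prove that for $d\ge3$ some union of $d$ perfect matchings has second adjacency eigenvalue below $2\sqrt{d-1}$, which is optimal by the Alon–Boppana theorem [8]. Asymptotically, this is the endpoint $p=n-1$ of our problem. For $d=1$, formula (1) is an edge of Wachter's law [9].

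For one group, the asymptotic existence bound can also be reached by combining [7] with the convolution inequalities of [10]. Those inequalities are univariate, and they do not handle groups whose covariance matrices fail to commute. For that case we build on the multivariate barrier method [11].

Its rank-sensitive refinements [12], [13] bound sums of terms with small trace; see [14] for recent higher-rank results. In our setting, a normalized group may have norm one and trace proportional to its size. Selection with group quotas [15] does not enforce that the selected pairs be disjoint.

Our new tools are a monotonicity statement for expected determinants (Lemma 11) and a coefficient inequality (Lemma 10). The latter is a variant of Darroch's theorem on the mode of a sum of Bernoulli variables [16], in which "probabilities" may exceed one. We borrow an extremal reduction from Hoeffding [17], an exterior-power argument from Hall, Puder and Sawin [18], and the partner-by-partner construction from Cohen [19].

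**1.3 Notation.** Symmetric matrices are compared in the Loewner order $\preceq$, and monotonicity of a function of a matrix refers to this order. The Laplacian of $\mathcal G$ is $L$. The matrix $X\in\mathbb R^{n\times p}$ has rows $\boldsymbol x_i^{\mathsf T}$, so $H=X^{\mathsf T}LX$. The *scatter matrix* of a set $I$ of items is $\sum_{i\in I}(\boldsymbol x_i-\bar{\boldsymbol x}_I)(\boldsymbol x_i-\bar{\boldsymbol x}_I)^{\mathsf T}$, where $\bar{\boldsymbol x}_I$ is their mean context.

## 2 Problem formulation

The items are partitioned into groups $I_1,\dots,I_N$, with sizes $K_g$ and scatter matrices $S_g$. A pair is *admissible* if it lies within one group. Basis expansions are covered by taking the embedded vectors as the contexts.

A *$d$-design* is a multigraph of admissible pairs with maximum degree at most $d$. Each edge is compared $k$ times, and parallel edges count with multiplicity. A *matching design* is a union of $d$ perfect matchings of every group, so it has $dn/2$ edges.

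Our benchmark spreads each group's comparisons evenly over all of its pairs. Its feature matrix is $d\bar H$, where

$$\bar H\triangleq\sum_{g=1}^N\bar H_g,\qquad \bar H_g\triangleq\frac1{K_g-1}\sum_{\{i,j\}\subseteq I_g}\boldsymbol x_{ij}\boldsymbol x_{ij}^{\mathsf T}=\frac{K_g}{K_g-1}S_g .$$

The *efficiency* of a $d$-design is

$$\operatorname{eff}(\mathcal G)\triangleq\max\{c\ge0: H\succeq c\,d\bar H\}.$$

Efficiency is unchanged by invertible affine maps of the contexts. The Fisher information at $\boldsymbol\theta=\mathbf 0$ is $4kF'(0)^2H$, so efficiency is the ratio of Fisher informations there in the least favorable direction.

**2.1 Common assumptions.** Two conditions are in force unless stated otherwise.

**Assumption 1** (Even groups)**.** *Every $K_g$ is even and at least $4$.*

**Assumption 2** (Identifiable benchmark)**.** *The matrix $\bar H$ is positive definite.*

The first gives each group a choice of perfect matchings. Without the second, no design identifies $\boldsymbol\theta$.

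## 3 Single-group model

**3.1 Design results.** In this section $N=1$, so the benchmark is the complete graph.

**Theorem 1** (Efficient pairing of arbitrary contexts)**.** *Let $\delta=2p/(d(n-2))$ and suppose $\delta<1$. Then some matching design has $\operatorname{eff}(\mathcal G)>\psi(\delta)$.*

*Given rational contexts and a rational $\psi_0\le\psi(\delta)$, a matching design with $\operatorname{eff}(\mathcal G)>\psi_0$ can be found deterministically in time polynomial in $d$ and the bit length of the input.*

Appendix B contains the proof. For $d=1$, one perfect matching has efficiency $1-O(\sqrt{p/n})$. Its efficiency stays bounded away from zero whenever $p/n$ stays below $1/2$ by a fixed margin. This range cannot be enlarged, since a matching has only $n/2$ edges.

For $p=n-1$ we have $\operatorname{eff}(\mathcal G)=\frac{n-1}{nd}\lambda_2(L)$. With $d\geq 3$ fixed, Theorem 1 then gives the Ramanujan bound $\lambda_2(L)\ge d-2\sqrt{d-1}-o(1)$.

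**3.2 Context-blind matchings.** The design must look at the contexts.

**Proposition 2** (Failure of context-blind pairing)**.** *Let $p\le n/2$, and fix any distribution on perfect matchings of $[n]$. There are contexts satisfying Assumption 2 for which $H$ is singular with probability at least $1-e^{-p(p-1)/(2n)}$.*

The example is given in Appendix C. For $p\approx n^{2/3}$, the blind matching has efficiency zero with probability tending to one. On the same contexts, Theorem 1 achieves $1-O(n^{-1/6})$.

## 4 Multi-group model

**4.1 Preliminaries.** With several groups, it matters how the parameters are shared among them. Define the *leverage* of group $g$ and the *load* by

$$\tau_g\triangleq\operatorname{tr}(\bar H^{-1}\bar H_g),\qquad \delta\triangleq\max_g\frac{2\tau_g}{d(K_g-2)}. \tag{2}$$

The leverages sum to $p$, and group $g$ receives $dK_g/2$ edges. Thus $\delta$ is essentially the largest number of parameters per edge in any group. For $N=1$ it is the quantity in Theorem 1.

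For a ridge parameter $\rho\ge0$, define $\delta_\rho$ by replacing $\bar H^{-1}$ with $(\bar H+\rho I)^{-1}$ in (2).

**4.2 Main results.**

**Theorem 3** (Efficient pairing within groups)**.**

*(a) If $\delta<1$, some matching design has $\operatorname{eff}(\mathcal G)>\psi(\delta)$.*

*(b) If $\rho>0$ and $0<\delta_\rho<1$, then, even without Assumption 2, some matching design satisfies*

$$H+d\rho I\succ\psi(\delta_\rho)\,d(\bar H+\rho I).$$

*(c) If $\delta<1$, some matching design has $H\succ0$ and*

$$\frac1p\operatorname{tr}(H^{-1}d\bar H)\le\frac{2-\delta}{2-2\delta}.$$

The proof is in Appendix D. No condition is imposed on individual items, and one item may carry a coordinate by itself. Part (b) applies to overparameterized models. Part (c) shows that the loss in *average* variance is of order $\delta$ for small $\delta$.

The maximum in (2) cannot be replaced by an average. A single group that alone determines $K_g/2+1$ coordinates makes every perfect matching singular. The next result, established in Appendix E, says that such counting obstructions are the only ones.

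**Proposition 4** (Exact identifiability criterion)**.** *Some $d$-design has $H\succ0$ if and only if*

$$\operatorname{rank}\Big(\sum_{g\notin A}S_g\Big)+\frac d2\sum_{g\in A}K_g\ge p\qquad\text{for all }A\subseteq[N]. \tag{3}$$

*In that case a matching design suffices. In particular, for $N=d=1$, an identifying matching exists exactly when $p\le n/2$.*

**4.3 Estimation results.** Suppose that the data follow the model with parameter $\boldsymbol\theta^*$ in a ball $\Theta$, and that Assumptions 2–5 of [1] hold. In particular, all score differences lie in $[-2b,2b]$, where $F$ is $\alpha$-strongly log-concave and $\beta$-Lipschitz. Put $\hat\beta=\beta/(F(2b)F(-2b))$. If $H\succ0$, the maximum likelihood estimator over $\Theta$ satisfies [1, Theorem 1]

$$\mathbb E\big[(\hat{\boldsymbol\theta}-\boldsymbol\theta^*)^{\mathsf T}H(\hat{\boldsymbol\theta}-\boldsymbol\theta^*)\big]\le\frac{\hat\beta^2p}{\alpha^2k}. \tag{4}$$

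This controls the error on the observed pairs. Theorem 3 extends the control to all admissible pairs, as shown in Appendix F.

**Corollary 5** (Error over all admissible pairs)**.** *Use the design of Theorem 3(a). Independently of the data, draw an item $i$ uniformly and another item $j$ uniformly from its group. Then*

$$\mathbb E\Big[\big((\hat{\boldsymbol\theta}-\boldsymbol\theta^*)^{\mathsf T}\boldsymbol x_{ij}\big)^2\Big]\le\frac1{\psi(\delta)}\cdot\frac{\hat\beta^2p}{\alpha^2|\mathcal E|k}.$$

For equal group sizes, the second factor is what (4) gives for complete graphs within the groups, with the same total number of comparisons.

**4.4 Optimality.** Gaussian contexts are asymptotically the hardest ones to pair.

**Theorem 6** (Contextual Alon–Boppana bound)**.** *Fix $d\ge1$ and $0<\delta_*<\min\{1,2/d\}$. Suppose that $\min_gK_g\to\infty$ and $2p/(dn)\to\delta_*$, and let the contexts be i.i.d. nondegenerate Gaussian vectors. Then, in probability,*

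$$\delta\to\delta_*\qquad\text{and}\qquad\max_{\mathcal G}\operatorname{eff}(\mathcal G)\to\psi(\delta_*),$$

*where the maximum is over all $d$-designs.*

The designs here may be irregular and may depend on the contexts. Hence no larger continuous function can replace $\psi$ on this range in Theorem 1 or Theorem 3(a). Appendix G gives the argument.

## 5 Examples

The table evaluates the guarantees of Theorem 3.

| Load $\delta$ | 0.01 | 0.05 | 0.2 | 0.4 |
|---|---|---|---|---|
| Worst-direction efficiency $\psi(\delta)$ | 0.859 | 0.688 | 0.400 | 0.200 |
| Average-variance efficiency $(2-2\delta)/(2-\delta)$ | 0.995 | 0.974 | 0.889 | 0.750 |

Consider $50{,}000$ prompts with eight responses each and $p=4096$, so the mean leverage is about $0.082$. If no prompt has leverage above $0.15$, then $\delta\le0.05$ for $d=1$. Some choice of four disjoint pairs out of each prompt's 28 retains over 68% of the information per comparison in every direction.

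## A Technical Lemmata

In the *random matching design*, all $dN$ matchings are independent and uniform. A *random swap* equals a fixed transposition with some probability and the identity otherwise. Call a random permutation matrix *realizable* if it has the law of a product of independent random swaps. We use three known facts.

- **(F1)** Uniform permutations are realizable. If the $B_t$ are symmetric and the $\Pi_t$ are independent and realizable, then $\mathbb E\det(\zeta I+\sum_t\Pi_tB_t\Pi_t^{\mathsf T})$ is real-rooted in $\zeta$ [7, Theorem 3.3 and Lemma 3.5].
- **(F2)** Suppose finitely many polynomials have the same degree and positive leading coefficients, and all their convex combinations are real-rooted. Then one of them has largest root at most that of their average [21, Section 4].
- **(F3)** Let $h$ be a real homogeneous polynomial that is hyperbolic in direction $e$, meaning that $h(e)\ne0$ and $h(x+\zeta e)$ is real-rooted for every real $x$. Let $v$ lie in the closure of the component of $\{h\neq0\}$ containing $e$. Then each ordered root of $h(x+v+\zeta e)$ is at most the corresponding root of $h(x+\zeta e)$. This is Gårding's monotonicity theorem [20].

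**Lemma 7** (Real and monotone roots)**.** *Let $B=\sum_t\Pi_tB_t\Pi_t^{\mathsf T}$ be as in (F1), and let $R=X^{\mathsf T}BX$. For symmetric $Z$ and $D\succ0$, the polynomial $\mathbb E\det(\zeta D+Z+R)$ has $p$ real roots. Its ordered roots are nonincreasing in $Z$.*

*Proof.* For real-rootedness, a congruence reduces us to $D=I$. Rescale $X$ and the $B_t$ so that $R$ is unchanged and $X^{\mathsf T}X\preceq I$. Stack $X$ on top of $(I-X^{\mathsf T}X)^{1/2}$ to obtain a matrix $U$ with orthonormal columns. Pad $B$ with zeros, so that $U^{\mathsf T}BU=R$. Coefficientwise in $\zeta$,

$$\det(\zeta I+Z+R)=\lim_{s\to\infty}s^{-n}\det\big(\zeta I+UZU^{\mathsf T}+s(I-UU^{\mathsf T})+B\big).$$

For each $s$, the expectation on the right is real-rooted by (F1), using the identity permutation for the deterministic term. A nonzero limit of real-rooted polynomials of bounded degree is real-rooted.

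It follows that $h(Z,t)=\mathbb E\det(Z+tR)$ is hyperbolic in direction $(D,0)$: rescale when $t\ne0$, and use the spectral theorem when $t=0$. The points $(D',0)$ with $D'\succ0$ form a connected set on which $h\ne0$. Now (F3) gives the monotonicity. □

**Lemma 8** (Choosing a partner)**.** *Fix a symmetric $Z$ and $D\succ0$. Reveal the random matching design one edge at a time, and let $\chi(\zeta)$ be the conditional expectation of $\det(\zeta D+Z+H)$. Then $\chi$ is always real-rooted. If its roots are negative, any unmatched item in the current matching can be given a partner so that they remain negative.*

*Consequently, if $\mathbb E\det(\zeta D+Z+H)>0$ for all $\zeta\ge0$, some matching design has $Z+H\succ0$.*

*Proof.* The unrevealed part of each matching is the image of a fixed matching under a uniform permutation of the unmatched items. So Lemma 7 gives real-rootedness.

Let $i$ be unmatched, with possible partners $j_1,\dots,j_l$ and resulting polynomials $\chi_1,\dots,\chi_l$. Their average is $\chi$. Condition on the partner being $j_1$, and then apply independent random swaps $(j_1\,j_2),\dots,(j_1\,j_l)$ to the current matching, in that order.

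The first swap that occurs determines the new partner of $i$, so the swap probabilities can produce any law for this partner. Given the swaps, the rest of the matching is still uniform. Hence every convex combination of $\chi_1,\dots,\chi_l$ is real-rooted by Lemma 7, and (F2) supplies the partner.

When all edges are revealed, negativity of the roots means $Z+H\succ0$. □

The next lemma is a case of the quadrature formula of [7], with a proof in the manner of [18].

**Lemma 9** (Averaging over one matching)**.** *Let $S$ be the scatter matrix of an even number $K$ of items, and let $H'$ be the feature matrix of a uniform perfect matching of them. Put $r=K-1$. For symmetric $Z$, write $\det(Z+\zeta S)=\sum_{j=0}^rc_j\zeta^j$. Then*

$$\mathbb E\det(Z+H')=\sum_{j=0}^rc_j\,\omega_{K,j},\qquad\omega_{K,j}\triangleq2^j\binom{K/2}{j}\Big/\binom rj .$$

*Proof.* By continuity we may take $Z$ invertible. Let $X'$ contain the centered contexts, let $L'$ be the Laplacian of the matching, and put $W=X'Z^{-1}X'^{\mathsf T}$. Regard $L'$ and $W$ as operators on $\mathbf 1^\perp\subset\mathbb R^K$. Then

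$$\det(Z+H')=\det Z\sum_j\operatorname{tr}(\wedge^jL'\,\wedge^jW),\qquad c_j=\det Z\,\operatorname{tr}(\wedge^jW).$$

The operator $\mathbb E[\wedge^jL']$ commutes with the action of the symmetric group on $\wedge^j\mathbf 1^\perp$. This representation is irreducible over $\mathbb C$ [22, Proposition 3.12], so the operator is a scalar. The nonzero spectrum of $L'$ is the eigenvalue $2$ with multiplicity $K/2$. Taking traces identifies the scalar as $\omega_{K,j}$. □

**Lemma 10** (Coefficient inequality)**.** *For real numbers $\pi_1,\dots,\pi_l$, possibly exceeding one, let $P(i)$ be the coefficient of $x^i$ in $\prod_j(1-\pi_j+\pi_jx)$. Let $m\ge1$ be an integer and put $q=(m+1)/(2m+1)$.*

*(a) If all $\pi_j\ge0$ and $\sum_j\pi_j\le m$, then $P(m)\ge0$.*

*(b) If $l=2m$, all $\pi_j\ge\eta>0$, and $\sum_j(\pi_j-\eta)\le m(1-\eta/q)$, then $P(m)\ge P(m+1)$.*

*Proof.* Write $\sigma=\sum_j\pi_j$, and set $\eta=0$ in (a). Both $P(m)$ and $P(m)-P(m+1)$ are symmetric and multi-affine. Minimize the relevant function over $\pi_j\ge\eta$ with $\sigma$ fixed, choosing a minimizer with as many coordinates equal to $\eta$ as possible.

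When two coordinates vary with fixed sum, the function is affine in their product. If they are distinct and both exceed $\eta$, this product can move in either direction, so the function is constant in it. We could then move one coordinate to $\eta$, a contradiction. Thus we may assume that $t$ coordinates equal some $\pi>\eta$ and all others equal $\eta$.

For (a), either $t<m$ and $P(m)=0$, or $\pi\le1$ and $P(m)$ is a probability.

For (b), the hypothesis is equivalent to

$$\sigma\le m+\frac{m}{m+1}\eta. \tag{5}$$

It implies $\eta\le q$, and hence $\sigma\le2mq$. Let $P_j$ be the coefficient of $x^m$ after factor $j$ is deleted. Expanding the product gives

$$\sum_j\pi_jP_j=(m+1)P(m+1),\qquad\sum_j(1-\pi_j)P_j=mP(m). \tag{6}$$

Write $P_\pi$ and $P_\eta$ for the values of $P_j$ at coordinates equal to $\pi$ and $\eta$. We argue by induction on $m$, distinguishing two cases.

*Case $t\ge m$.* Here $\pi\le\eta+1-\eta/q\le1$, so all coefficients are probabilities. Let $B_t$ be the mass function of $\mathrm{Binomial}(t,\pi)$. For $0\le i<t$, Cauchy–Schwarz gives

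$$(1-\pi)B_t(i)+\pi B_t(i+1)=tB_{t-1}(i)\Big(\frac{(1-\pi)^2}{t-i}+\frac{\pi^2}{i+1}\Big)\ge\frac t{t+1}B_{t-1}(i).$$

The inequality between the outer terms is trivial for other $i$. Convolving with the remaining factors yields $P_\pi\le\frac{m+1}m\max\{P(m),P(m+1)\}$.

Suppose that $P(m+1)>P(m)$. The last bound and the hypothesis give

$$t(\pi-\eta)P_\pi\le(m+1)(1-\eta/q)P(m+1).$$

But (6) gives the opposite strict inequality:

$$t(\pi-\eta)P_\pi=(1-\eta)(m+1)P(m+1)-\eta mP(m)>(m+1)(1-\eta/q)P(m+1).$$

*Case $t<m$.* By (6),

$$m(m+1)\big(P(m)-P(m+1)\big)=(2m+1)\sum_j(q-\pi_j)P_j. \tag{7}$$

If $t=0$, every term on the right is nonnegative. Together with the first case, this settles $m=1$.

Otherwise $m\ge2$ and $\sigma\le m(\pi+\eta)$. Delete one coordinate of each kind, and let $Q$ denote the resulting coefficients. By (5), the remaining $2m-2$ coordinates sum to at most

$$\frac{m-1}m\sigma\le m-1+\frac{m-1}{m+1}\eta .$$

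This is at most $m$, and it satisfies (5) with $m-1$ in place of $m$. Induction and (a) give $Q(m-1)\ge Q(m)\ge0$. Therefore

$$P_\pi=(1-\eta)Q(m)+\eta Q(m-1)\ge0,\qquad P_\eta-P_\pi=(\pi-\eta)\big(Q(m-1)-Q(m)\big)\ge0 .$$

Since $q\ge\eta$, the sum in (7) is at least $P_\pi(2mq-\sigma)\ge0$. □

**Lemma 11** (Monotone determinant ratio)**.** *Let $M\succ0$ and $y\in(0,1)$ satisfy*

$$\operatorname{tr}(M^{-1}\bar H_g)\le(K_g-2)\frac{1-y}{y(2-y)}\qquad\text{for every }g. \tag{8}$$

*For the random matching design, the ratio $\mathbb E\det(Z+H-yd\bar H)/\det Z$ is positive and nonincreasing on $\{Z\succeq M\}$. Assumption 2 is not needed.*

*Proof.* The matrix $H-yd\bar H$ is a sum of $dN$ independent terms $H'-y\bar H_g$, one for each matching. We add them one at a time. Let $f(Z)$ be the expected determinant of $Z$ plus the terms added so far. Assume that $f/\det$ is positive and nonincreasing on $\{Z\succeq M\}$, which is true at the start.

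Suppose the next matching belongs to group $g$, and write

$$K_g=2m+2,\qquad r=2m+1,\qquad q=\frac{m+1}{2m+1},\qquad\eta=qy,\qquad S=S_g .$$

Then $\bar H_g=2qS$, and the next function is $f^+(Z)=\mathbb Ef(Z+H'-2\eta S)$.

*Step 1: factorization.* Let $Z\succeq M$ and $\varepsilon>0$. The polynomial $f(Z+\zeta(S+\varepsilon I))$ is positive for $\zeta\ge0$. By Lemma 7, its roots are therefore negative and nonincreasing in $Z$. Their negative reciprocals are positive and nonincreasing in $Z$. These reciprocals converge as $\varepsilon\to0$, because the reversed polynomial has leading coefficient $f(Z)>0$. We obtain

$$f(Z+\zeta S)=f(Z)\prod_{j=1}^r\big(1+a_j(Z)\zeta\big),\qquad a_1(Z)\ge\dots\ge a_r(Z)\ge0, \tag{9}$$

with each $a_j$ nonincreasing in $Z$. Here we have added or deleted zeros to obtain $r$ factors, which is possible since $\operatorname{rank}S\le r$.

*Step 2: a bound on the sum.* The induction hypothesis gives

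$$\sum_ja_j(Z)=\frac{d}{d\zeta}\log f(Z+\zeta S)\Big|_{\zeta=0}\le\operatorname{tr}(Z^{-1}S)\le\operatorname{tr}(M^{-1}S).$$

By $q\ge1/2$ and (8),

$$2\eta(1-\eta)\sum_ja_j(Z)\le y(1-qy)\operatorname{tr}(M^{-1}\bar H_g)\le m(1-y). \tag{10}$$

*Step 3: averaging.* Let $\xi\in\{0,2\}^r$ be uniform among vectors with $m+1$ entries equal to $2$. Then $\omega_{K_g,j}=\mathbb E[\xi_1\cdots\xi_j]$. Apply Lemma 9 conditionally on the earlier matchings, and use (9) with $\zeta$ shifted by $-2\eta$. This gives

$$f^+(Z)=f(Z)\,\Psi(a(Z)),\qquad\Psi(a)\triangleq\mathbb E\prod_{j=1}^r\big(1+a_j(\xi_j-2\eta)\big).$$

Put $\pi_j=\eta+2\eta(1-\eta)a_j$. The $j$-th factor equals $\pi_j/\eta$ when $\xi_j=2$, and $(1-\pi_j)/(1-\eta)$ when $\xi_j=0$. Hence $\Psi$ is a positive constant times the coefficient of $x^{m+1}$ in $\prod_j(1-\pi_j+\pi_jx)$.

It follows that $\partial\Psi/\partial a_i$ is a positive multiple of $P(m)-P(m+1)$, computed from the $2m$ numbers $\pi_j$ with $j\ne i$. By Lemma 10(b), these derivatives are nonnegative throughout the simplex

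$$\Big\{a\ge0:\ 2\eta(1-\eta)\sum_ja_j\le m(1-y)\Big\}.$$

This simplex contains $a(Z)$ by (10). So $\Psi(a(Z))\ge\Psi(0)=1$, and $\Psi(a(Z))$ is nonincreasing in $Z$. Thus $f^+/\det$ is a product of two positive nonincreasing functions, which closes the induction. □

**Corollary 12.** *Suppose that $\rho\geq0$, $\bar H+\rho I\succ0$ and $0<\delta_\rho<1$. For the random matching design and every $Z\succeq0$,*

$$\mathbb E\det\big(Z+H+d\rho I-\psi(\delta_\rho)\,d(\bar H+\rho I)\big)>0 .$$

*Proof.* Set

$$v=\sqrt{\frac{\delta_\rho}{2-\delta_\rho}},\qquad y=1-v,\qquad u=\frac{\delta_\rho(1-v^2)}{2v},\qquad M=ud(\bar H+\rho I).$$

The definition of $\delta_\rho$ gives $\operatorname{tr}(M^{-1}\bar H_g)\le(K_g-2)v/(1-v^2)$, which is (8). Moreover,

$$y-u=1-\Big(1-\frac{\delta_\rho}2\Big)v-\frac{\delta_\rho}{2v}=\psi(\delta_\rho).$$

The matrix in the statement therefore equals $(Z+M+vd\rho I)+H-yd\bar H$, and Lemma 11 applies. □

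## B Proof of Theorem 1

*Proof.* Let $\psi_0\le\psi(\delta)$. Corollary 12 with $\rho=0$ shows that

$$\chi(\zeta)=\mathbb E\det\big((\zeta-\psi_0d)\bar H+H\big)$$

is positive for $\zeta\ge0$. Lemma 8 gives a matching design with $H\succ\psi_0d\bar H$. Taking $\psi_0=\psi(\delta)$ proves existence.

For the algorithm, build the matchings in turn. At each step, try every partner for the first unmatched item, and keep one whose conditional polynomial has only positive coefficients. A real-rooted polynomial with positive leading coefficient has this property exactly when its roots are negative. So Lemma 8 guarantees success after at most $dn^2$ trials.

It remains to compute a conditional polynomial. Let $C$ be the feature matrix of the fixed edges. Let $S'$ be the scatter matrix of the $K'$ items still unmatched in the current round.

1. Compute $\det((\zeta-\psi_0d)\bar H+C+\zeta'S')$ by bivariate interpolation, omitting the last term if $K'=0$.
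2. Replace $\zeta'^j$ by $\omega_{K',j}$ for $j\geq1$. By Lemma 9, this averages over the rest of the current matching.
3. For each later matching, apply the map

$$\chi\mapsto\sum_{j=0}^{p}\omega_{n,j}\Big(\frac{n-1}n\Big)^j\frac{\chi^{(j)}}{j!}.$$

Step 3 is again Lemma 9, since the full scatter matrix is $\frac{n-1}n\bar H$. The computation consists of $(p+1)^2$ rational determinants, an interpolation, and at most $d$ linear maps with entries of polynomial bit length. It therefore takes polynomial time in exact arithmetic. □

## C Proof of Proposition 2

*Proof.* Assign the $p$ standard basis vectors and $n-p$ zero vectors to the items in uniformly random order. These contexts affinely span $\mathbb R^p$, so Assumption 2 holds.

If two basis vectors are matched, at most $p-1$ edges have a nonzero difference, and $H$ is singular. For any fixed matching, the probability that no two are matched is

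$$\prod_{i=0}^{p-1}\frac{n-p-i}{n-1-2i}\le\prod_{i=0}^{p-1}e^{-(p-1-i)/n}=e^{-p(p-1)/(2n)}.$$

Averaging over the matching shows that some fixed assignment satisfies the claim. □

## D Proof of Theorem 3

*Proof.* Parts (a) and (b) follow from Corollary 12 and Lemma 8 with $D=I$.

For (c), take $y=(2-2\delta)/(2-\delta)$ and $M=yd\bar H$. Condition (8) holds because $(1-y)/(2-y)=\delta/2$. Apply Lemma 11 at $Z=M$, and differentiate in the direction $d\bar H$. This gives $\mathbb E\det H>0$ and

$$\mathbb E\operatorname{tr}\big(\operatorname{adj}(H)\,d\bar H\big)\le\frac py\,\mathbb E\det H .$$

Singular outcomes contribute a nonnegative amount on the left and zero on the right. Hence some nonsingular outcome has $\operatorname{tr}(H^{-1}d\bar H)\le p/y$. □

## E Proof of Proposition 4

*Proof.* The groups in $A$ contain at most $\frac d2\sum_{g\in A}K_g$ edges. Every other edge has its difference vector in the range of $\sum_{g\notin A}S_g$. So (3) is necessary.

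For sufficiency, we use the defect form of Rado's theorem [23]. Given a finite family $(W_s)_{s\in J}$ of finite sets of vectors, one can select $p$ linearly independent vectors from distinct members if and only if

$$\dim\operatorname{span}\bigcup_{s\in J'}W_s+|J\setminus J'|\ge p\qquad\text{for all }J'\subseteq J .$$

Take $dK_g/2$ copies of the set of centered contexts of each group $g$. It suffices to test sets $J'$ that contain all or none of each group's copies, and these tests are (3). We obtain a basis of $\mathbb R^p$ with at most $dK_g/2$ vectors from group $g$.

Index the $dN$ matchings by $t$, and let $g(t)$ be the group of matching $t$. Allocate the basis vectors so that matching $t$ receives $j_t\le K_{g(t)}/2$ vectors from its group. By Cauchy–Binet, $\det(\sum_t\zeta_tS_{g(t)})$ has nonnegative coefficients, and the coefficient of $\prod_t\zeta_t^{j_t}$ is positive.

By Lemma 9, $\mathbb E\det H$ is obtained from this polynomial by replacing each $\zeta_t^j$ with $\omega_{K_{g(t)},j}$. These weights are nonnegative, and they are positive for $j\le K_{g(t)}/2$. So $\mathbb E\det H>0$, and some matching design is nonsingular. □

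## F Proof of Corollary 5

*Proof.* The bound (4) applies to multigraphs, since giving each edge its own copies of its endpoints changes neither $H$ nor the likelihood. The random pair satisfies

$$\mathbb E[\boldsymbol x_{ij}\boldsymbol x_{ij}^{\mathsf T}]=\frac2n\bar H\preceq\frac{H}{\psi(\delta)|\mathcal E|}.$$

Substituting this into (4) proves the claim. □

## G Proof of Theorem 6

*Proof.* By affine invariance, take the contexts to be standard Gaussian. Put $\gamma=d\delta_*/2<1$ and $n'=n-N$, so that $n'/n\to1$ and $p/n'\to\gamma$.

Let $V\in\mathbb R^{n\times n'}$ be block diagonal, with orthonormal columns spanning the vectors that sum to zero on every group. Then $Y=V^{\mathsf T}X$ has i.i.d. standard Gaussian entries. Writing $Y_g$ for its block of $K_g-1$ rows from group $g$, we have

$$S_g=Y_g^{\mathsf T}Y_g,\qquad H=Y^{\mathsf T}V^{\mathsf T}LVY,\qquad Y^{\mathsf T}Y\preceq\bar H\preceq(1+o(1))Y^{\mathsf T}Y .$$

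*Step 1: the load.* Each diagonal entry of $Y(Y^{\mathsf T}Y)^{-1}Y^{\mathsf T}$ is distributed as $\chi^2_p/(\chi^2_p+\chi^2_{n'-p})$, with independent chi-squared variables. Exponential tail bounds and a union bound show that these entries converge uniformly to $\gamma$ in probability. Hence $\delta\to\delta_*$, and Theorem 3 gives the lower bound on the maximal efficiency.

*Step 2: reduction to fixed graphs.* Suppose that the upper bound fails. Then there are $\lambda>d\psi(\delta_*)$ and $c>0$ such that, along a subsequence, some design has $H\succeq\lambda Y^{\mathsf T}Y$ with probability at least $c$.

There are at most $(n+1)^{dn}$ designs. So there is a deterministic sequence of designs for which, with $T=V^{\mathsf T}LV-\lambda I$, the closed set

$$\mathcal K=\{Y':Y'^{\mathsf T}TY'\succeq0\}$$

has Gaussian measure at least $c(n+1)^{-dn}$.

The Frobenius distance $\Delta$ from $Y$ to $\mathcal K$ is $1$-Lipschitz. Gaussian concentration gives $\mathbb P(\Delta=0)\le e^{-(\mathbb E\Delta)^2/2}$, and therefore $\mathbb E\Delta=O(\sqrt{n\log n})$. For a nearest point $Y'\in\mathcal K$, the nuclear norm of $Y^{\mathsf T}TY-Y'^{\mathsf T}TY'$ is at most

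$$\|T\|_2\big(2\|Y\|_{\mathrm F}+\Delta\big)\Delta=o_{\mathbb P}(p^2).$$

So the negative eigenvalues of $Y^{\mathsf T}TY/p$ have total magnitude $o_{\mathbb P}(p)$.

Fix $\lambda'\in(d\psi(\delta_*),\lambda)$ and put

$$W=\frac1pY^{\mathsf T}(V^{\mathsf T}LV-\lambda'I)Y=\frac1pY^{\mathsf T}TY+\frac{\lambda-\lambda'}pY^{\mathsf T}Y .$$

Since $\gamma<1$, the least eigenvalue of $Y^{\mathsf T}Y/p$ is bounded away from zero with probability tending to one. Hence, for some $\varepsilon>0$, all but $o_{\mathbb P}(p)$ eigenvalues of $W$ exceed $\varepsilon$.

*Step 3: the limiting spectrum.* Let $A=dI-L$. Along a further subsequence, the empirical spectral distribution of $A$ converges to a probability measure $\mu$ on $[-d,d]$. The spectrum of $V^{\mathsf T}AV$ omits only $N=o(n)$ of these eigenvalues, so it has the same limit. For $a\in[-d,d]$, write $t=t(a)=d-\lambda'-a$.

By rotation invariance, the middle matrix in $W$ may be taken diagonal. The theorem of Silverstein and Bai [24, Theorem 1.1] allows diagonal entries of either sign. It states that the empirical spectral distribution of $W$ converges to a deterministic law $\nu$, whose Stieltjes transform $s(z)=\int(x-z)^{-1}d\nu(x)$ satisfies

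$$z=-\frac1{s(z)}+\frac1\gamma\int\frac{t}{1+ts(z)}\,d\mu(a),\qquad\operatorname{Im}z>0. \tag{11}$$

By Step 2, $\nu$ is supported in $[\varepsilon,\infty)$. Thus $s$ extends analytically to $(-\infty,\varepsilon)$, where it increases strictly from zero. Put $s_0=s(0)$ and $s_1=s(\varepsilon/2)>s_0$.

We next justify setting $z=0$ in (11), as in the support analysis of [25]. Taking imaginary parts gives

$$\int\frac{t^2|s|^2}{|1+ts|^2}\,d\mu(a)\le\gamma .$$

By Fatou's lemma, this also holds for every real $s\in(0,s_1)$. Integrate over that interval and apply Tonelli's theorem. The integral in $s$ diverges whenever $t<-1/s_1$, so $t\ge-1/s_1$ on the support of $\mu$. Hence $1+ts_0$ is bounded below by a positive constant there.

Letting $z\to0$ in (11) now gives $\int(1+ts_0)^{-1}d\mu=1-\gamma$. Put $w=d-\lambda'+1/s_0$, so that $1+ts_0=s_0(w-a)$. Then $w>\max\operatorname{supp}\mu$ and

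$$d-\lambda'=w-\frac{1-\gamma}{G},\qquad G\triangleq\int\frac{d\mu(a)}{w-a}. \tag{12}$$

*Step 4: comparison with the tree.* Attach $d-\deg(i)$ half-loops to each vertex $i$, a half-loop being an arc that is its own reverse. The resulting graph has adjacency matrix $A$, and each component is covered by the $d$-regular tree, which for $d=1$ is a single edge. Let $n_j$ count the closed walks of length $j$ at a vertex of this tree. These walks project injectively, so $(A^j)_{ii}\ge n_j$, and hence $\int a^jd\mu\ge n_j$.

In particular, all odd moments of $\mu$ are nonnegative. This forces $-\min\operatorname{supp}\mu\le\max\operatorname{supp}\mu<w$. We may therefore expand $G$ in a convergent series:

$$\infty>G=\sum_{j\ge0}w^{-j-1}\int a^jd\mu\ \ge\ \sum_{j\ge0}n_jw^{-j-1}\triangleq G_0 .$$

Let $h\in(0,G_0]$ be the same series at the root of the tree in which every vertex has $d-1$ children. Splitting closed walks at their first return gives

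$$wh=1+(d-1)h^2,\qquad wG_0=1+dhG_0 .$$

Thus $w=1/h+(d-1)h$ and $1/G_0=1/h-h$. Substituting into (12),

$$d-\lambda'\ge w-\frac{1-\gamma}{G_0}=\frac\gamma h+(d-\gamma)h\ge2\sqrt{\gamma(d-\gamma)}=d\sqrt{\delta_*(2-\delta_*)} .$$

This says that $\lambda'\le d\psi(\delta_*)$, contradicting the choice of $\lambda'$. □
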